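# Chaos is Crowded: Random Recurrent Networks and Their Typical Number of Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A random recurrent network passes from order to chaos as its gain increases, and Wainrib and Touboul predicted that this transition also creates exponentially many equilibria. The main evidence is the *expected* number of equilibria, which could be carried by exponentially rare networks. We prove the prediction for *typical* networks. For Gaussian weights and biases and any activation with two bounded derivatives, a network of width $n$ in the chaotic phase has, with probability tending to one, $e^{n\Lambda+o(n)}$ equilibria whose coordinates follow the mean-field law. The rate $\Lambda>0$ is explicit. For the classical tanh network this covers every gain $g>1$. Near the transition we also count all equilibria, and find that their typical exponential rate is $\frac{16}{81}(g-1)^3+O((g-1)^4)$. The proof weights equilibria so that determinants cancel from the Kac–Rice formula. It then passes from positive to high probability by a zero-one law for Gaussian functionals.

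## 1 Introduction

Fixed points are central to the study of weight-tied networks. They are used to reverse engineer recurrent networks [1], and they define the output of a deep equilibrium model [2]. For random weights, mean-field theory predicts an ordered phase, where nearby states merge, and a chaotic phase, where they separate [3, 4]. Theory for randomly initialized equilibrium models has concentrated on the ordered phase [5, 6].

Wainrib and Touboul [7] proposed that the onset of chaos coincides with an explosion in the number of equilibria. They estimated the mean number to be about $e^{n(g-1)^2}$ just above the critical gain $g=1$. Mean counts were later computed for isotropic random vector fields [8, 9]. For the network itself, the Kac–Rice analysis was refined in [10] and extended to partially symmetric weights in [11, 12]. The closest recent work is [13], which estimates the complexity for smooth sigmoids, including its behaviour near the transition.

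A large mean does not show that a sampled network has more than one equilibrium. Indeed, replica calculations for Lotka–Volterra systems give different exponential rates for the typical and mean counts [14]. Second moment arguments have closed this gap for rotationally invariant fields on the sphere [15, 16]. We know of no earlier proof that a random recurrent network has exponentially many equilibria with high probability.

There are two obstacles. First, the activation acts coordinatewise, so the second moment involves the whole joint distribution of the coordinates of two equilibria. Second, matching moments on the exponential scale only gives probability $e^{-o(n)}$. Concentration of measure does not readily improve this, because a small change in the weights can destroy a poorly conditioned equilibrium.

This paper overcomes both obstacles and obtains the following.

- We prove that a typical network has **exponentially many equilibria throughout the chaotic phase**, with or without biases. We find the exact rate for the equilibria that follow the mean-field law.
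- For tanh networks, we prove a **cubic law** for the typical total count near the transition, including its constant.
- We show that exponentially many equilibria are **macroscopically separated**, at the distance predicted by mean-field theory.
- We give a **zero-one law** that turns a bounded second moment into a high probability statement, using only the noise stability of the random variable.

## 2 Main Results

With the notation of Table 1, an **equilibrium** is a solution $x\in\mathbb R^n$ of

$$x=W\varphi(x)+b. \tag{1}$$

These are the rest points of both $\dot x=-x+W\varphi(x)+b$ and $x^{k+1}=W\varphi(x^k)+b$. In an equilibrium model with Gaussian input weights, a fixed input is absorbed into $b$.

**Table 1: Notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$ | Width | $\varphi$ | $C^2$ activation with $\varphi',\varphi''$ bounded |
| $W$ | iid $\mathcal N(0,g^2/n)$ entries, $g>0$ | $b$ | iid $\mathcal N(0,s^2)$ entries, $s\ge0$, independent of $W$ |
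| $N$ | Number of equilibria | $Z$ | Standard Gaussian |

We write "w.h.p." for probability tending to one as $n\to\infty$ with $\varphi,g,s$ fixed. Define the **variance map** and the **expansion factor** by

$$V(u):=s^2+g^2\,\mathbf E\,\varphi(\sqrt uZ)^2,\qquad \chi(u):=g^2\,\mathbf E\,\varphi'(\sqrt uZ)^2 .$$

Mean-field theory assigns the law $\mathcal N(0,u)$ to each neuron, where $V(u)=u$. The chaotic phase is $\chi(u)>1$. Our rate is

$$\Lambda(u):=\frac12\max_{\tau\ge0}\Big\{\mathbf E\ln\big(1+\tau\varphi'(\sqrt uZ)^2\big)-\frac{\tau}{g^2}\Big\}. \tag{2}$$

By concavity in $\tau$, we have $\Lambda(u)>0$ exactly when $\chi(u)>1$.

Let $N_\delta$ count the equilibria whose empirical distribution of coordinates is within Wasserstein-2 distance $\delta$ of $\mathcal N(0,u)$. Informally, our first theorem says that **$N_\delta\approx e^{n\Lambda}$ for almost all chaotic networks**.

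**Theorem 1.** *Let $u>0$ satisfy $V(u)=u$ and $V'(u)\ne1$. Fix $\eta>0$, and let $\delta>0$ be sufficiently small. If $\chi(u)>1$, then w.h.p.*

$$\Big|\frac1n\ln N_\delta-\Lambda(u)\Big|\le\eta .$$

*In particular $N\ge e^{n(\Lambda(u)-\eta)}$ w.h.p. If $\chi(u)\le1$, then $N_\delta\le e^{\eta n}$ w.h.p.*

**Remark 2.** For $\varphi=\tanh$, every positive fixed point has $V'(u)<1$, because $x\varphi(x)\varphi'(x)<\varphi(x)^2$ for $x\neq0$. If also $s=0$, a positive fixed point exists for every $g>1$. The strict Gaussian Poincaré inequality then gives $u\chi(u)>V(u)=u$. So Theorem 1 covers the entire supercritical range of the model of [3, 7].

The agreement of typical and mean counts at the mean-field law has a non-rigorous analogue for Lotka–Volterra systems in [14].

### 2.1 The Cubic Law for Tanh Networks

Near the transition we can count all equilibria, whatever their empirical distribution.

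**Theorem 3.** *Let $\varphi=\tanh$ and $s=0$. There are absolute constants $\varepsilon_0,C>0$ such that, for $g=1+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, w.h.p.*

$$\Big|\frac1n\ln N-\frac{16}{81}\varepsilon^3\Big|\le C\varepsilon^4 .$$

*For $g<1$, w.h.p. $N=1$.*

The new content of both theorems is the lower bounds. The upper bounds are first moment estimates of the kind studied in [7, 10, 13], and we prove them for completeness. Far from the transition, or with biases, we do not determine the exact rate of the total count $N$.

Section 5 outlines the argument, and Appendix A gives the full proofs.

## 3 Consequences of Theorems 1 & 3 and Comparison to Mean-Field Theory

### 3.1 Macroscopically Different Equilibria

Many equilibria would matter little if they all gave nearly the same features. To measure their spread, define the **correlation map**

$$\mathcal C(\rho):=\frac{s^2+g^2\,\mathbf E[\varphi(\sqrt uZ)\varphi(\sqrt uZ')]}{V(u)},$$

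where $Z,Z'$ are standard Gaussians with correlation $\rho$. In the chaotic phase, $\mathcal C$ has a unique fixed point $\rho_*\in[0,1)$.

**Corollary 4.** *In the setting of Theorem 1 with $\chi(u)>1$, for each $\eta>0$ there is $c>0$ such that the following holds w.h.p. There is a set of at least $e^{cn}$ equilibria in which all distinct $x,y$ satisfy*

$$\Big|\frac1n\|\varphi(x)-\varphi(y)\|^2-\frac{2u(1-\rho_*)}{g^2}\Big|\le\eta .$$

A chaotic equilibrium layer therefore admits exponentially many well-separated feature vectors for a single input. We make no claim that these equilibria are stable.

### 3.2 Most Equilibria Are Not Mean-Field

For tanh with $s=0$ and $g=1+\varepsilon$, the expansions (12) below give $u\sim\varepsilon$, $\chi(u)-1\sim\frac43\varepsilon^2$ and $\Lambda(u)\sim\frac49\varepsilon^4$. Comparing with Theorem 3, the mean-field equilibria form an exponentially small fraction of the total. The total rate is in turn of smaller order than the original estimate $\varepsilon^2$ of [7].

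## 4 Proposition 5: A Zero-One Law from Noise Stability

A bounded second moment shows that a nonnegative variable of mean one is positive with probability bounded below. Small subgraph conditioning [17, 18] improves this to high probability by identifying statistics that explain the variance. The next result avoids identifying them. The rotation in its proof is the one used in the classical zero-one law for Gaussian measures of subspaces [19].

Let $\Theta,\Theta'$ be independent standard Gaussian vectors, whose dimension may depend on $n$. Put $\Theta_t:=t\Theta+\sqrt{1-t^2}\,\Theta'$.

**Proposition 5.** *Let $Y_n(\Theta)$ be square integrable, and let $R_n(t):=\mathbf E[Y_n(\Theta)Y_n(\Theta_t)]$. Let $R$ be real-analytic on a neighbourhood of $[0,1]$, with $R(0)>0$. Suppose that $R_n\to R$ pointwise on some interval $(0,t_0)$, and that $\limsup_nR_n(1)\le R(1)$. Then*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbf P(|Y_n|\le\delta)=0 .$$

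*Proof.* By Mehler's formula, $R_n(t)=\sum_kq_{n,k}t^k$, where $q_{n,k}\ge0$ is the squared norm of the degree $k$ Hermite component of $Y_n$. These series are uniformly bounded on the unit disc. By Vitali's theorem, $q_{n,k}\to q_k$, the Taylor coefficients of $R$ at zero.

A power series with nonnegative coefficients is singular at the positive point of its circle of convergence (Pringsheim's theorem). Hence $\sum q_kt^k$ has radius greater than one. So $q_k$ decays exponentially and $\sum q_k=R(1)$. The assumption at $t=1$ now gives $\sum_k|q_{n,k}-q_k|\to0$.

Consider the stationary process $U_n(\theta):=Y_n(\Theta\cos\theta+\Theta'\sin\theta)$ on the circle. It satisfies $\mathbf E[U_n(0)U_n(\theta)]=R_n(\cos\theta)$. The Fourier coefficients of $\cos^l\theta$ are nonnegative, sum to one, and vanish beyond frequency $l$. By stationarity and Parseval's identity, for every $\theta$,

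$$\mathbf E\Big|U_n(\theta)-\sum_{|j|\le k}\hat U_n(j)e^{ij\theta}\Big|^2=\sum_{|j|>k}\mathbf E|\hat U_n(j)|^2\le\sum_{l>k}q_{n,l}. \tag{3}$$

From any subsequence, extract a further one along which $(\hat U_n(j))_j$ converges in law to some $(\hat U(j))_j$. By (3) and Fatou's lemma, $\mathbf E|\hat U(j)|^2$ decays exponentially. So $U(\theta):=\sum_j\hat U(j)e^{ij\theta}$ is almost surely real-analytic. By (3), the finite-dimensional laws of $U_n$ converge to those of $U$. In particular $U$ is stationary, and $U(0)$ and $U(\pi/2)$ are independent.

Let $p:=\mathbf P(U\equiv0)$. A nonzero analytic function on the circle has finitely many zeros, so Fubini's theorem and stationarity give $\mathbf P(U(0)=0)=p$. Therefore

$$p\le\mathbf P\big(U(0)=U(\pi/2)=0\big)=p^2 .$$

Since $Y_n$ is bounded in $L^2$, we have $(\mathbf EU(0))^2=q_0>0$, which excludes $p=1$. Hence $p=0$, and no subsequential limit of $Y_n$ has an atom at zero. ∎

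## 5 Proof Ideas for Theorems 1 & 3

The Jacobian of (1) is $M(x):=I-W\operatorname{diag}(\varphi'(x))$. We give each equilibrium the weight used in periodic orbit sum rules [20], and study

$$Y\approx\sum_{x}\frac1{|\det M(x)|},$$

where the sum is over mean-field equilibria. Each term has size $e^{-n\Lambda+o(n)}$. It is therefore enough to show that $Y$ is not small.

The weights cancel the determinants in the Kac–Rice formula. What remains of $\mathbf EY^2$ is the integral over $(x,y)$ of a Gaussian density whose $2\times2$ covariance depends on $(x,y)$ through empirical averages. If that covariance were constant, the integral would be at most one. Consequently only self-consistent covariances contribute, and these are the fixed points of $\mathcal C$.

The fixed point $\rho_*$ contributes a constant. Correlations near $\pm1$ contribute nothing, precisely because $\chi>1$. For two networks whose weights have correlation $t$, the same calculation gives a limit that is analytic through $t=1$. Proposition 5 then shows that $Y\ge1/n$ w.h.p.

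For Theorem 3 we count equilibria whose coordinates have variance $2\varepsilon/3$, below the mean-field value. This adds one exponential factor to the second moment, which we show is harmless near the transition.

## References

[1] D. Sussillo and O. Barak. Opening the black box: low-dimensional dynamics in high-dimensional recurrent neural networks. *Neural Computation*, 2013.

[2] S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[3] H. Sompolinsky, A. Crisanti and H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.

[4] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

[5] A. Agarwala and S. S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. *ICML*, 2022.

[6] Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062.

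[7] G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.*, 2013.

[8] Y. V. Fyodorov and B. A. Khoruzhenko. Nonlinear analogue of the May–Wigner instability transition. *PNAS*, 2016.

[9] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 2021.

[10] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen. Fixed point geometry in chaotic neural networks. *Phys. Rev. Research*, 2025.

[11] Complexity and dynamics of partially symmetric random neural networks. arXiv:2512.24439.

[12] Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach. arXiv:2612.36818.

[13] On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

[14] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner. Generalized Lotka–Volterra equations with random, nonreciprocal interactions: the typical number of equilibria. *Phys. Rev. Lett.*, 2023.

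[15] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.

[16] P. Kivimae. Concentration of equilibria and relative instability in disordered non-relaxational dynamics. *Comm. Math. Phys.*, 2024.

[17] R. W. Robinson and N. C. Wormald. Almost all cubic graphs are Hamiltonian. *Random Structures & Algorithms*, 1992.

[18] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

[19] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Saint-Flour IV*, Springer, 1975.

[20] J. H. Hannay and A. M. Ozorio de Almeida. Periodic orbits and a correlation function for the semiclassical density of states. *J. Phys. A*, 1984.

[21] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[22] S. Friedland, B. Rider and O. Zeitouni. Concentration of permanent estimators for certain large matrices. *Ann. Appl. Probab.*, 2004.

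[23] T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.

[24] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

## Appendix A: Proof of Main Results

### A.1 Setup

Constants $c,C>0$ do not depend on $n$, and $n$ is always large. Put $f(x):=(g\varphi(x)/\sqrt n,\ s)\in\mathbb R^{n+1}$. Then (1) reads $x=\Theta f(x)$, where $\Theta$ is an $n\times(n+1)$ standard Gaussian matrix. Write

$$J(x):=Df(x),\qquad M(x)=I-\Theta J(x),\qquad \Gamma(x,y):=\langle f(x),f(y)\rangle,\qquad\Gamma(x):=\Gamma(x,x).$$

Note that $\|J(x)\|\le C/\sqrt n$. For a variance or a $2\times2$ covariance $K$, let $p_K$ be the density of $n$ iid $\mathcal N(0,K)$ samples. Let $\mathbf P_K$ and $\mathbf E_K$ refer to this law.

Let $\Lambda_n(x)$ be (2) with the expectation replaced by the average over the coordinates of $x$. The maximum is always attained in $[0,g^2]$, so $\Lambda_n$ is Lipschitz in the Wasserstein distance.

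We use the Kac–Rice formula in the following form [21, Chapter 6]. Let $F$ map an open subset of $\mathbb R^m$ to $\mathbb R^m$. Suppose it is affine in finitely many Gaussian variables with $C^2$ coefficients, and that each $F(z)$ has a density $p_{F(z)}$. Then almost surely all zeros are nondegenerate. Moreover, for a nonnegative weight $H$ depending on $z$ and the Gaussian variables,

$$\mathbf E\sum_{F(z)=0}H=\int\mathbf E\big[H\,|\det DF(z)|\ \big|\ F(z)=0\big]\,p_{F(z)}(0)\,dz .$$

Both sides integrate $H$ against a measure, so the formula extends from continuous to measurable weights.

To prove both lower bounds together, fix $u>0$ and $v\in(0,1]$ with

$$vV(u)=u,\qquad vV'(u)\ne1,\qquad v\chi(u)>1. \tag{4}$$

We work in one of two cases.

- **Case I:** $v=1$.
- **Case II:** $\varphi=\tanh$, $s=0$, $v<1$, and both $u$ and $1-v$ are below a small absolute constant.

In Case II the last two conditions in (4) follow from the first, by Remark 2 applied with gain $g\sqrt v$.

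Let $\mathcal T\subset\mathbb R^n$ consist of the vectors whose empirical law is within Wasserstein-4 distance $\delta_n$ of $\mathcal N(0,u)$. Choose $\delta_n\to0$ slowly enough that $\mathbf P_u(\mathcal T)\to1$. Uniformly on $\mathcal T$,

$$\frac{\|x\|^2}n\to u,\quad\Gamma(x)\to\frac uv,\quad\Lambda_n(x)\to\Lambda(u),\quad\frac1n\sum_ix_i^4\le C,\quad\|J(x)x-f(x)\|\ge c. \tag{5}$$

For the last bound, the squared norm tends to $s^2+g^2\mathbf E(X\varphi'(X)-\varphi(X))^2$ with $X=\sqrt uZ$. This vanishes only if $s=0$ and $\varphi$ is linear, which (4) excludes.

**Proposition 6.** *In either case, suppose that $\Sigma:=\Lambda(u)-\frac12(v-1-\ln v)>0$. Then w.h.p. $\mathcal T$ contains at least $e^{n\Sigma-o(n)}$ equilibria.*

### A.2 Determinant Calculation

Call an equilibrium $x\in\mathcal T$ **good** if

$$\|\Theta\|\le4\sqrt n,\qquad\|M(x)^{-1}\|\le n^3,\qquad\ln|\det M(x)|\ge n\Lambda_n(x)-n^{0.95}.$$

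**Lemma 7.** *(a) For every $x$ with $f(x)\ne0$,*

$$\mathbf E\big[|\det M(x)|\ \big|\ \Theta f(x)=x\big]\le Cn\big(1+\|x\|^2/\Gamma(x)\big)^{1/2}e^{n\Lambda_n(x)} .$$

*(b) Uniformly over $x\in\mathcal T$, we have $\mathbf P(x\text{ is good}\mid\Theta f(x)=x)\to1$.*

*Proof.* Fix $x$ and drop it from the notation. Put $D:=\operatorname{diag}(d_j)$ with $d_j:=\varphi'(x_j)$. Let $P$ be the orthogonal projection onto $f^\perp$. The matrix $\tilde\Theta:=\Theta P+xf^{\top}/\|f\|^2$ has the conditional law of $\Theta$. The matrix $\tilde M:=I-\tilde\Theta J$ differs from the unconditioned $M=I-WD$ by rank at most one.

*Part (a).* Distinct principal minors of $W$ are orthogonal in $L^2$. Hence

$$\mathbf E(\det M)^2=\sum_{k=0}^nk!\,c_k,\qquad c_k:=\Big(\frac{g^2}n\Big)^k\sum_{|A|=k}\prod_{j\in A}d_j^2 .$$

Substituting $\tau=rg^2/n$ gives $e^{2n\Lambda_n}=\max_{r\ge0}e^{-r}\sum_kc_kr^k$. Since $e^{-r}r^k\le k!\le e\sqrt n\,e^{-k}k^k$ for $k\le n$,

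$$e^{2n\Lambda_n}\le\mathbf E(\det M)^2\le Cn^2e^{2n\Lambda_n}. \tag{6}$$

Given $\Theta P$, the determinant is an affine function $\alpha+\langle\beta,z\rangle$ of the independent standard Gaussian vector $z:=\Theta f/\|f\|$. Its square is at most $(1+\|z\|^2)(\alpha^2+\|\beta\|^2)$, and $\mathbf E(\alpha^2+\|\beta\|^2)=\mathbf E(\det M)^2$. Setting $z=x/\|f\|$ proves (a).

*Part (b), the norm.* By (5), w.h.p. $\|\tilde\Theta\|\le\|\Theta\|+\|x\|/\|f\|\le4\sqrt n$.

*The least singular value.* On this event there is a constant $\kappa>0$ such that every unit vector $\nu$ with $\|\tilde M\nu\|\le\kappa$ satisfies $\|PJ\nu\|\ge\kappa/\sqrt n$. Indeed, otherwise $J\nu=\lambda f+O(\kappa/\sqrt n)$ for some scalar $\lambda$. Applying $\tilde\Theta$ gives $\nu=\lambda x+O(\kappa)$. It follows that $|\lambda|\ge c/\sqrt n$ and $\lambda(Jx-f)=O(\kappa/\sqrt n)$. For small $\kappa$ this contradicts (5).

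Let $m_i$ be the rows of $\tilde M$, which are independent. Choose a unit vector $\nu_i$ orthogonal to all rows other than $m_i$, as a function of those rows. Given them, $\langle m_i,\nu_i\rangle$ is Gaussian with standard deviation $\|PJ\nu_i\|$. Also $\|\tilde M\nu_i\|=|\langle m_i,\nu_i\rangle|$. So

$$\mathbf P\big(|\langle m_i,\nu_i\rangle|\le n^{-2},\ \|\tilde\Theta\|\le4\sqrt n\big)\le n^{-3/2}/\kappa .$$

By a union bound, w.h.p. all these inner products exceed $n^{-2}$ in absolute value. The columns of $\tilde M^{-1}$ are then $\nu_i/\langle m_i,\nu_i\rangle$, so $\|\tilde M^{-1}\|\le n^3$.

*The number of small singular values.* Put $a:=n^{-1/8}$. First let $D$ be invertible, and set $B:=D^{-1}-W$. Delete $k:=\lceil an\rceil$ rows of $B$ to obtain $B'$. The negative second moment identity [23] states that $\sum_js_j(B')^{-2}=\sum_i\operatorname{dist}_i^{-2}$, where $\operatorname{dist}_i$ is the distance from row $i$ to the span of the others.

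Each $\operatorname{dist}_i^2$ stochastically dominates $g^2/n$ times a chi-squared variable with $k+1$ degrees of freedom. So the sum has mean at most $Cn^2/k$. By interlacing, the expected number of singular values of $B$ that are at most $6ga$ is bounded by $k+Ca^2n^2/k\le Can$.

Since $M^{-1}=I+WB^{-1}$, we have $s_j(M^{-1})\le1+\|W\|s_j(B^{-1})$. Thus

$$\mathbf E\big[\#\{j:s_j(M)<a\};\ \|W\|\le3g\big]\le Cn^{7/8}.$$

The bound is uniform in $D$, so it extends to singular $D$ by Fatou's lemma. By Markov's inequality and interlacing, w.h.p. $\tilde M$ has at most $n^{0.9}$ singular values below $a$.

*The determinant.* We regularize as in [22]. The function $L(M):=\ln\det(M^\top M+n^{-1/2}I)$ is $Cn^{1/4}$-Lipschitz in $\Theta$. Gaussian concentration and (6) give

$$2n\Lambda_n\le\ln\mathbf Ee^{L(M)}\le\mathbf EL(M)+C\sqrt n,$$

and w.h.p. $L(M)\ge\mathbf EL(M)-\sqrt n$. By interlacing, w.h.p. $L(\tilde M)\ge L(M)-C\ln n$. The two singular value estimates show that w.h.p.

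$$L(\tilde M)-2\ln|\det\tilde M|=\sum_j\ln\Big(1+\frac{n^{-1/2}}{s_j(\tilde M)^2}\Big)\le n^{3/4}+Cn^{0.9}\ln n .$$

Together these bounds prove (b). ∎

**Lemma 8.** *If $x,y$ are good equilibria and $y\ne\pm x$, then the Gram matrix of $f(x),f(y)$ has least eigenvalue at least $n^{-10}$.*

*Proof.* Otherwise, by (5), $\|f(y)-\alpha f(x)\|\le Cn^{-5}$ for some $\alpha$ with $|\alpha|=1+o(1)$. Applying $\Theta$ gives $\|y-\alpha x\|\le Cn^{-9/2}$. Hence $\|f(\alpha x)-\alpha f(x)\|\le Cn^{-5}$.

On $\mathcal T$, the norm $\|f(-x)+f(x)\|$ is bounded below unless $s=0$ and $\varphi$ is odd. So $\alpha<0$ can occur only in that case, and we then replace $y$ by the equilibrium $-y$. Thus we may assume $\alpha=1+o(1)$.

Taylor's theorem and the fourth moment bound in (5) give

$$f(\alpha x)-\alpha f(x)=(\alpha-1)\big(J(x)x-f(x)\big)+O((\alpha-1)^2).$$

By (5), $|\alpha-1|\le Cn^{-5}$, so $\|y-x\|\le Cn^{-9/2}$. Both points solve (1), so $M(x)(y-x)=O(\|y-x\|^2)$. Since $\|M(x)^{-1}\|\le n^3$, this forces $y=x$. ∎

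### A.3 An Exponential Moment for Tanh

This subsection is needed only in Case II. Put $\psi(z):=\tanh(\sqrt uz)/(\mathbf E\tanh^2(\sqrt uZ))^{1/2}$. For a positive definite $2\times2$ matrix $K$ and $z\in\mathbb R^2$, define

$$Q(K):=K^{-1}-(\operatorname{diag}K)^{-1},\qquad T_K(z):=z^\top Q(K)z-\psi(z)^\top Q(K)\psi(z).$$

**Lemma 9.** *Fix $u,\lambda>0$ below a small absolute constant. If the diagonal entries of $K$ are sufficiently close to $1$, then*

$$E(K):=\mathbf E_{z\sim\mathcal N(0,K)}\,e^{\lambda T_K(z)}\le1 .$$

*Proof.* By oddness we may assume that the correlation $\rho$ of $K$ is nonnegative. First let the diagonal entries equal $1$. Then

$$z^\top Q(K)z=\frac{\rho}{1+\rho}\Big(\frac{(z_1-z_2)^2}{1-\rho}-z_1^2-z_2^2\Big).$$

Taylor expansion gives $\theta:=(\mathbf E\psi'(Z))^2=1-\frac23u^2+O(u^3)$. The Hermite expansion of the odd function $\psi$ gives $\mathcal C(\rho)\le\theta\rho+(1-\theta)\rho^3$. Therefore

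$$\mathbf ET_K=-\frac{2\rho(\rho-\mathcal C(\rho))}{1-\rho^2}\le-2(1-\theta)\rho^2\le-u^2\rho^2 .$$

We also have $0<\psi'\le2$ and $|1-\psi'(z)|\le Cu(1+z^2)$. Hence

$$|T_K|\le C\rho\,B\min(1,uB),\qquad B:=1+z_1^2+z_2^2+\frac{(z_1-z_2)^2}{1-\rho}.$$

These constants are absolute, and $B$ is sub-exponential uniformly in $\rho$. Using $e^w\le1+w+w^2e^{|w|}$, for small $\lambda$ we get

$$E(K)\le1-\lambda u^2\rho^2+C\lambda^2u^2\rho^2\le1-\tfrac12\lambda u^2\rho^2. \tag{7}$$

Now suppose that $E(K)>1$ along a sequence whose diagonal entries tend to $1$. We may assume that $\rho$ converges. A limit in $(0,1)$ contradicts (7) by continuity.

Suppose $\rho\to0$. Near $I$, the function $E$ is smooth, is even in $K_{12}$, and equals $1$ when $K_{12}=0$. By (7), its second derivative in $K_{12}$ is negative at $I$, and hence nearby. So $E\le1$ near $I$, a contradiction.

Suppose $\rho\to1$. Write $z_2=\alpha z_1+\sigma\xi$ with $\xi$ an independent standard Gaussian, so that $\alpha\to1$ and $\sigma\to0$. Then

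$$T_K=\xi^2-w^2-\frac{z_2^2-\psi(z_2)^2}{K_{22}},\qquad w:=\frac{\psi(z_2)-\alpha\psi(z_1)}\sigma=h(z_1)+\psi'(\alpha z_1)\xi+O(\sigma\xi^2),$$

where $h(z):=(\psi(\alpha z)-\alpha\psi(z))/\sigma$.

The function $e^{-\lambda w^2}$ is bounded and Lipschitz in $w$, and the remaining factor of $e^{\lambda T_K}$ is bounded in $L^2$. At a cost of $o(1)$ we may therefore drop the $O(\sigma\xi^2)$ term and replace $z_2$ by $z_1$ in the last term of $T_K$. Given $z_1$, the Gaussian integral over $\xi$ is largest when the shift $h(z_1)$ is zero. Thus

$$\limsup E(K)\le\mathbf E\exp\Big(\lambda\big[(1-\psi'(Z)^2)\xi^2-Z^2+\psi(Z)^2\big]\Big).$$

For unit diagonals $h\to0$ pointwise, so the right side is the limit of $E(K)$ along unit diagonals. It is less than $1$ by (7), again a contradiction. ∎

### A.4 Pair Calculation

Define

$$\omega(x):=\frac{p_{v\Gamma(x)}(x)}{p_{\Gamma(x)}(x)\,|\det M(x)|}.$$

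Let $\bar Y$ be the sum of $\omega$ over the equilibria in $\mathcal T$, and let $Y$ be the sum over the good ones. By (5),

$$\omega(x)\le e^{-n\Sigma+o(n)}\quad\text{for every good }x. \tag{8}$$

For $t\in[0,1]$ and $x,y\in\mathbb R^n$, put

$$\hat K:=v\begin{pmatrix}\Gamma(x)&t\Gamma(x,y)\\t\Gamma(x,y)&\Gamma(y)\end{pmatrix},\qquad S:=\frac1n\begin{pmatrix}\|x\|^2&\langle x,y\rangle\\\langle x,y\rangle&\|y\|^2\end{pmatrix}.$$

The pair $(\Theta f(x),\Theta_tf(y))$ has density $p_{\hat K/v}$. Apply the Kac–Rice formula to $(x-\Theta f(x),\,y-\Theta_tf(y))$ with weight $\omega(x)\omega(y)$. The determinants cancel. Using $\operatorname{tr}[Q(\hat K)\hat K]=0$, the remaining integrand is $p_{\hat K}(x,y)e^X$, where

$$X:=\frac{(1-v)n}2\operatorname{tr}\big[Q(\hat K)(S-\hat K)\big].$$

In Case I, $X=0$. We study

$$I_n(t):=\int_\Omega p_{\hat K}(x,y)\,e^X\,dx\,dy,\qquad\Omega:=\{(x,y)\in\mathcal T^2:\lambda_{\min}(\hat K)\ge vn^{-10}\}.$$

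**Lemma 10.** *There are $t_0\in(0,1)$ and a function $R$, real-analytic near $[0,1]$ with $R(0)>0$, such that $I_n(t)\to R(t)$ for $t\in[0,t_0]\cup\{1\}$. For each $\eta>0$, the part of $I_n(1)$ on which $|\hat K_{12}/u-\rho_*|>\eta$ is exponentially small in $n$.*

*Proof.* **Step 1: the self-consistent covariance.** The Hermite expansion gives $\mathcal C(\rho)=\sum_ka_k\rho^k$ with $a_k\ge0$, $\sum a_k=1$ and $\sum ka_k=v\chi(u)>1$. By strict convexity, $\mathcal C$ has a fixed point $\rho_*\in[0,1)$ with $\mathcal C'(\rho_*)<1$.

For $t\in[0,1]$, the map $t\mathcal C$ therefore has a fixed point $\rho_*(t)\in[0,\rho_*]$. By the Schwarz lemma, it has no other in the open unit disc. Since $t\mathcal C'(\rho_*(t))<1$, the implicit function theorem shows that $\rho_*(t)$ is real-analytic near $[0,1]$.

Under $\mathbf P_K$, the matrix $\hat K$ is an average of $n$ iid sub-exponential matrices. Its mean $G(K)$ is smooth in $K$ and has the fixed point

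$$K_*:=u\begin{pmatrix}1&\rho_*(t)\\\rho_*(t)&1\end{pmatrix}.$$

Each diagonal entry of $G(K)$ depends only on the same entry of $K$. Hence

$$\det\big(I-DG(K_*)\big)=\big(1-vV'(u)\big)^2\big(1-t\mathcal C'(\rho_*(t))\big)>0. \tag{9}$$

**Step 2: one cell.** Let $K$ be a value taken by $\hat K$ on $\Omega$, and let $\rho$ be its correlation. Its diagonal entries are $u+o(1)$, and $|\rho|\le t$. Define

$$\mathcal B_K:=\big\{\|K^{-1/2}\hat KK^{-1/2}-I\|\le n^{-1/2}\big\},\qquad\zeta:=\sqrt n\,\|K^{-1/2}SK^{-1/2}-I\| .$$

The law of $\zeta$ under $\mathbf P_K$ does not depend on $K$, and $\mathbf E_Ke^{a\zeta}\le Ce^{Ca^2}$ for $0\le a\le c\sqrt n$. We claim that

$$\int_{\mathcal B_K}p_{\hat K}\,e^X\le C\,\mathbf P_K(\mathcal B_K)^{1/4}. \tag{10}$$

Expanding the Gaussian density gives $p_{\hat K}/p_K\le e^{C(1+\zeta)}$ on $\mathcal B_K$. In Case I, (10) follows by Cauchy–Schwarz.

Consider Case II with $t=1$. On $\mathcal B_K$ we have $\|K^{1/2}(Q(\hat K)-Q(K))K^{1/2}\|\le Cn^{-1/2}$. Therefore

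$$X\le C(1+\zeta)+\frac{1-v}2\sum_{i=1}^nT_{K/u}\big((x_i,y_i)/\sqrt u\big).$$

Hölder's inequality with exponents $4,4,2$, together with Lemma 9 at $\lambda=2(1-v)$, gives (10).

Consider Case II with small $t$. On $\mathcal B_K$ we have $|X|\le C(1+\sqrt n|\rho|)(1+\zeta)$. So the integral is at most $Ce^{Cn\rho^2}\mathbf P_K(\mathcal B_K)^{1/2}$, with $C$ independent of $t$. This proves (10) when $\sqrt n|\rho|$ is at most a large constant.

For larger $|\rho|$, the event $\mathcal B_K$ forces $|n^{-1}\sum_i\varphi(x_i)\varphi(y_i)|\ge c|\rho|/t$. This average has mean $O(|\rho|)$, because $\varphi$ is odd. Bernstein's inequality gives $\mathbf P_K(\mathcal B_K)\le2e^{-cn\rho^2/t^2}$. So (10) holds for $t\le t_0$ if $t_0$ is small enough.

**Step 3: summing over cells.** In a small fixed neighbourhood of $K_*$, take as centres a maximal $cn^{-1/2}$-separated subset of the range of $\hat K$ on $\Omega$. Outside it, take a maximal $n^{-12}$-separated subset. The resulting cells cover $\Omega$, and there are polynomially many. We distinguish three kinds of centre, using a small constant $\gamma>0$.

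*Centres near $K_*$.* By (9), $\|G(K)-K\|\ge c\|K-K_*\|$. Bernstein's inequality gives $\mathbf P_K(\mathcal B_K)\le Ce^{-cn\|K-K_*\|^2}$.

*Other centres with $|\rho|\le1-\gamma$.* Uniqueness of $\rho_*(t)$ and compactness give $\|G(K)-K\|\ge c$. So $\mathbf P_K(\mathcal B_K)\le e^{-cn}$.

*Centres with $|\rho|>1-\gamma$.* These occur only for $t=1$. Under $\mathbf P_K$, write $y_i=\alpha x_i+\sigma\xi_i$ with independent standard Gaussians $\xi_i$. Put $w_i:=(\varphi(y_i)-\alpha\varphi(x_i))/\sigma$. Testing $\hat K$ against the vector $(-\alpha,1)$ shows that, on $\mathcal B_K$,

$$\frac{vg^2}n\sum_iw_i^2\le1+n^{-1/2}. \tag{11}$$

Since $v\chi(u)>1$, we can fix a small $\lambda>0$ with $\mathbf E\exp(-\lambda vg^2\varphi'(\sqrt uZ)^2\xi_1^2)<e^{-\lambda}$.

Now $w_i$ equals a function of $x_i$ plus $\varphi'(\alpha x_i)\xi_i+O(\sigma\xi_i^2)$. The function $e^{-\lambda vg^2w^2}$ is Lipschitz in $w$, and shifting a centred Gaussian argument can only decrease its expectation. Hence

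$$\mathbf E_Ke^{-\lambda vg^2w_i^2}\le\mathbf E_K\exp\big(-\lambda vg^2\varphi'(\alpha x_i)^2\xi_i^2\big)+C\sigma .$$

For small $\gamma$, the variance of $\alpha x_i$ is close to $u$ and $\sigma$ is small. The right side is then at most $e^{-\lambda-c}$. A Chernoff bound for (11) gives $\mathbf P_K(\mathcal B_K)\le e^{-cn/2}$.

Summing (10) over the cells proves the last assertion of the lemma. It also shows that the contribution of $\sqrt n\|\hat K-K_*\|>A$ vanishes as $n\to\infty$ and then $A\to\infty$.

**Step 4: the limit.** Work under $\mathbf P_{K_*}$, for which $\Omega$ has probability tending to one. Put $H:=\sqrt n(\hat K-K_*)$ and $\Delta:=\sqrt n(S-K_*)$. Equip the symmetric $2\times2$ matrices with the inner product $\langle H,H'\rangle:=\frac12\operatorname{tr}(K_*^{-1}HK_*^{-1}H')$. On $\{\|H\|\le A\}$,

$$\ln\frac{p_{\hat K}}{p_{K_*}}=\langle H,\Delta\rangle-\frac12\langle H,H\rangle+o_{\mathbf P}(1).$$

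On the same event, $p_{\hat K}e^X/p_{K_*}\le e^{C_A(1+\|\Delta\|)}$, which is uniformly integrable. In Case II this uses $K_*=uI$, so that $Q(\hat K)=O(A/\sqrt n)$.

By the central limit theorem, $(H,\Delta)$ has a centred Gaussian limit in which $\Delta$ is standard for this inner product. Differentiating $G$ under the integral identifies the covariance: in the limit, $H=DG(K_*)\Delta+\Xi$ with $\Xi$ independent of $\Delta$. By Step 3, $\lim I_n(t)$ is the expectation of the limiting integrand.

In Case I, integrating over $\Delta$ first gives

$$R(t)=\mathbf E_\Xi\int\frac{e^{-\langle\Delta-H,\Delta-H\rangle/2}}{(2\pi)^{3/2}}\,d\Delta=\frac1{(1-V'(u))^2\,\big(1-t\mathcal C'(\rho_*(t))\big)} .$$

In Case II, oddness makes the diagonal entries of $(H,\Delta)$ independent of the off-diagonal entries in the limit. The same integration shows that the diagonal entries contribute $(1-vV'(u))^{-2}$.

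The pair $(H_{12},\Delta_{12})/u$ converges to $(t\xi,\xi')$, where $\xi,\xi'$ are standard Gaussians with correlation $\theta=(\mathbf E\psi'(Z))^2<1$. Jointly, $X$ converges to $-(1-v)t\xi(\xi'-t\xi)$. Therefore

$$R(t)=\frac{\mathbf E\exp\big(vt\xi\xi'+(\frac12-v)t^2\xi^2\big)}{(1-vV'(u))^2}=\frac{\big[(1-v\theta t)^2-(1-v)^2t^2\big]^{-1/2}}{(1-vV'(u))^2}.$$

Since $v\theta+1-v<1$, the bracket is positive on $[0,1]$. In both cases $R$ is positive and real-analytic near $[0,1]$. ∎

### A.5 From Moments to High Probability

*Proof of Proposition 6.* Condition on $x\in\mathcal T$ being an equilibrium. Then $\det M(x)$ is a polynomial in Gaussian variables, and it is not identically zero by Lemma 7(b). So it is almost surely nonzero. For $t<1$, conditioning also on $\Theta_tf(y)=y$ changes the law of $\Theta$ by a density, so this remains true. The same holds with the two networks exchanged.

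The Kac–Rice formula therefore gives

$$\mathbf E[\bar Y(\Theta)\bar Y(\Theta_t)]=I_n(t),\qquad0\le t\le t_0 .$$

Taking $t=0$ shows that $\mathbf E\bar Y$ is bounded. Lemma 7(b) then gives $\mathbf E(\bar Y-Y)\to0$.

Let $\mathcal U_rh(\Theta):=\mathbf E[h(\Theta_r)\mid\Theta]$. For $h\ge0$ we have $\mathbf E[h(\Theta)h(\Theta_t)]=\|\mathcal U_{\sqrt t}h\|_2^2$. Since $0\le\bar Y-Y\le\bar Y$, the function $\mathcal U_{\sqrt{t_0}}(\bar Y-Y)$ is bounded in $L^2$.

Nelson's hypercontractive inequality states that $\|\mathcal U_rh\|_{1+r^{-2}}\le\|h\|_2$ for $0<r\le1$ [24, Chapter 5]. For $0<t<t_0$, it shows that $\mathcal U_{\sqrt t}(\bar Y-Y)$ is bounded in $L^{1+t_0/t}$. This function tends to zero in $L^1$, and hence in $L^2$ by interpolation. By Lemma 10,

$$\mathbf E[Y(\Theta)Y(\Theta_t)]\to R(t),\qquad0<t<t_0 .$$

At $t=1$, Lemma 8 places every good pair with $y\ne\pm x$ in $\Omega$. The remaining pairs are controlled by (8). Thus

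$$\mathbf EY^2\le I_n(1)+2e^{-n\Sigma+o(n)}\,\mathbf EY\to R(1).$$

Proposition 5 now gives $Y\ge1/n$ w.h.p. By (8), there are then at least $e^{n\Sigma-o(n)}$ good equilibria. ∎

*Proof of Theorem 1.* The lower bound is Proposition 6 in Case I.

On the set of vectors counted by $N_\delta$, both $\Gamma(x)$ and $\|x\|^2/n$ equal $u+O(\delta)$, and $\Lambda_n(x)=\Lambda(u)+O(\delta)$. In particular $p_{\Gamma(x)}(x)\le e^{C\delta n}p_u(x)$. The Kac–Rice formula and Lemma 7(a), which does not use (4), give

$$\mathbf EN_\delta\le Cn^2e^{n(\Lambda(u)+C\delta)} .$$

Markov's inequality proves the upper bound in both phases. ∎

*Proof of Corollary 4.* We may assume that $\eta<2u(1-\rho_*)/g^2$. For $x,y\in\mathcal T$ and $t=1$, we have $g^2\|\varphi(x)-\varphi(y)\|^2/n=2u-2\hat K_{12}+o(1)$.

Let $Y'$ be the sum of $\omega(x)\omega(y)$ over the good pairs that violate the claimed inequality. These include all pairs with $y=x$. Lemmas 8 and 10 and (8) give $\mathbf EY'\le e^{-4cn}$ for some $c>0$. So w.h.p. $Y'/Y^2\le e^{-3cn}$.

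On this event, sample $\lceil e^{cn}\rceil$ good equilibria independently, with probabilities $\omega/Y$. By a union bound, with positive probability no pair violates the inequality. The sampled points are then distinct. ∎

### A.6 Expansion Near the Transition

*Proof of Theorem 3.* All constants in the expansions below are absolute. For $\varphi=\tanh$,

$$\frac{\mathbf E\varphi(\sqrt uZ)^2}u=1-2u+\frac{17}3u^2+O(u^3),\qquad\mathbf E\varphi'(\sqrt uZ)^2=1-2u+7u^2+O(u^3). \tag{12}$$

**Lower bound.** Take $u=2\varepsilon/3$ and $v=u/V(u)$. By (12),

$$1-v=2(\varepsilon-u)+O(\varepsilon^2),\qquad\chi(u)-\frac1v=\frac43u^2+O(\varepsilon^3).$$

So Case II applies for small $\varepsilon$. Choose $\tau=g^2(1-v)$ in (2). The variance of $\tau\varphi'(\sqrt uZ)^2$ is $O(\varepsilon^4)$, so

$$2\Lambda(u)\ge\ln\big(1+(1-v)\chi(u)\big)-(1-v)-C\varepsilon^4\ge v-1-\ln v+(1-v)\Big(\chi(u)-\frac1v\Big)-C\varepsilon^4 .$$

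Hence

$$\Sigma\ge\tfrac43(\varepsilon-u)u^2-C\varepsilon^4=\tfrac{16}{81}\varepsilon^3-C\varepsilon^4>0 .$$

Proposition 6 gives the lower bound.

**Upper bound.** W.h.p. $\|W\|\le3g$ and $\|(I-W)^{-1}\|\le n^3$. The second bound follows from the row argument in Lemma 7, where each standard deviation is now $g/\sqrt n$.

An equilibrium satisfies $(I-W)x=W(\varphi(x)-x)=O(\|x\|^3)$. So on this event every nonzero equilibrium has $\|x\|\ge n^{-4}$. Using $x=W\varphi(x)$, it also satisfies

$$n^{-10}\le\Gamma(x)\le g^2,\qquad\|x\|^2\le9n\Gamma(x).$$

By Lemma 7(a), the expected number of equilibria in this region is at most $Cn^2\int p_{\Gamma(x)}(x)e^{n\Lambda_n(x)}dx$, with the integral taken over the region. Split it into polynomially many pieces of the form $a/(1+1/n)\le\Gamma(x)\le a$, with $a\le g^2$. On each piece $p_{\Gamma(x)}\le Cp_a$.

If $g<1$, then $\Lambda_n=0$ and $\Gamma(x)\le g^2\|x\|^2/n$. So each piece has $\mathbf P_a$-probability at most $e^{-c(g)n}$. This proves that $N=1$ w.h.p.

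Now let $g=1+\varepsilon$. Since $|\varphi'|\le1$, the maximum defining $\Lambda_n$ is attained in $[0,g^2-1]$. Restricting $\tau$ to a grid of mesh $1/n$ changes $n\Lambda_n$ by $O(1)$.

On each piece, $\sum_i\varphi(x_i)^2/a-n/g^2=O(1)$. We may therefore insert the exponential of $-(\tau+\kappa)/2$ times this quantity, for any $|\kappa|\le1/4$, at the cost of a constant. The integral then factorizes. Each pair $(a,\tau)$ contributes at most $C\exp(n\min_\kappa\Psi(a,\tau,\kappa))$, where

$$\Psi(a,\tau,\kappa):=\ln\mathbf E\Big[\sqrt{1+\tau h'(Z)^2}\;e^{-(\tau+\kappa)h(Z)^2/2}\Big]+\frac\kappa{2g^2},\qquad h(z):=\frac{\tanh(\sqrt az)}{\sqrt a}.$$

Both $h(z)/z$ and $h'(z)$ are smooth functions of $az^2$ with bounded derivatives, and $|h(z)|\le|z|$. So $\Psi$ is smooth on $[0,4]\times[0,1]\times[-\frac14,\frac14]$. Taking $\kappa$ to be a small constant times $-\partial_\kappa\Psi(a,\tau,0)$ gives

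$$\min_\kappa\Psi\le\Psi(a,\tau,0)-c\,\big(\partial_\kappa\Psi(a,\tau,0)\big)^2. \tag{13}$$

Direct Gaussian integration gives $\Psi(a,0,0)=\Psi(0,\tau,0)=0$ and

$$\partial_a\Psi(0,\tau,0)=-\frac\tau{(1+\tau)^2}+\frac\tau{(1+\tau)^2}=0 .$$

By (12), $\partial_\tau\Psi(a,0,0)=\frac23a^2+O(a^3)$. Hence

$$\Psi(a,\tau,0)=\tau a^2\big(\tfrac23+O(a+\tau)\big).$$

Since $\tau=O(\varepsilon)$, we also have $\partial_\kappa\Psi(a,\tau,0)=\frac12(1-\mathbf Eh(Z)^2)+O(\varepsilon)\ge ca-C\varepsilon$. If $a\ge A\varepsilon$ for a large absolute constant $A$, the right side of (13) is therefore at most $C\varepsilon a^2-ca^2\le0$.

If $a\le A\varepsilon$, put $d:=a+\tau/2-\varepsilon$. Then $\partial_\kappa\Psi(a,\tau,0)=d+O(\varepsilon^2)$, and (13) gives

$$\min_\kappa\Psi\le\tfrac43(\varepsilon-a)a^2+C|d|\varepsilon^2-cd^2+C\varepsilon^4\le\tfrac{16}{81}\varepsilon^3+C\varepsilon^4 .$$

Summing over the polynomially many pairs $(a,\tau)$ and applying Markov's inequality completes the proof. ∎
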